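# Dispersion of Purchase Odds and the Exact Worst-Case Gap of Upper Bounds under Mixtures of Multinomial Logits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far tractable upper bounds can be from the optimal expected revenue in unconstrained assortment problems under a mixture of multinomial logit models. Our answer depends on one statistic $\mathcal E$. It is the cumulative residual entropy of the odds of a purchase across customer types, divided by the mean odds and maximized over revenue-ordered assortments. We prove that a firm that observes customer types earns at most $1+\mathcal E$ times the revenue of the best revenue-ordered assortment. Hence the penalty bound of Feldman and Topaloglu is within a factor $1+\mathcal E$ of the optimum, for any revenues and any numbers of products and types. For every $\eta>0$, the worst-case ratio of the penalty bound over instances with $\mathcal E\le\eta$ is exactly $1+\eta$. Unless P = NP, no polynomial-time upper bound or approximation algorithm has a smaller worst-case ratio over these instances. When the mean utilities are normally distributed across customers with variances at most $\sigma^2$, our guarantee is $1+\sigma+\sigma^2/2$ in any dimension. In that model, we show that achieving $\sigma^{2-\epsilon}$ for all large $\sigma$ is NP-hard.

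---

Choosing an assortment for a population of logit customers with different preferences is hard, so firms use heuristics and check them against upper bounds. The simplest bound lets the firm tailor the assortment to each customer type. Feldman and Topaloglu (2013) tighten it with penalties that push the tailored assortments toward each other. Their bound is very accurate in experiments, but they give no guarantee relative to the optimal expected revenue and point to nonconvexity as the obstacle.

Their experiments contain a clue. The average gap of the simple bound rises from under 5% to about 6% when the no purchase probabilities of the types are drawn from a wider interval. It hardly moves when the number of products on which the types strongly disagree is tripled. This suggests that the gap is driven by how much the types differ in their tendency to buy at all. In this paper, we show that a statistic of this kind determines the worst case exactly, both for these two bounds and, unless P = NP, for the best bound computable in polynomial time.

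A revenue-ordered assortment consists of all products whose revenue exceeds a threshold. Given such an assortment, a type with no purchase probability $p$ has purchase odds $(1-p)/p$. Our statistic $\mathcal E$ measures the relative dispersion of these odds across types, at the worst threshold. It is easy to compute, it is no larger than the largest coefficient of variation of the odds, and it grows only logarithmically in that coefficient.

The main step is a maximal inequality. We construct a single nonnegative combination of purchase odds whose mean is at most the best revenue-ordered revenue. The tailored revenue of a random type relates to this combination in the way that the maximum of a martingale relates to its final value in Doob's inequality. Integrating the inequality gives the guarantee.

Our contributions are as follows, where the first four concern the unconstrained problem. 1) We show that both upper bounds are at most $1+\mathcal E$ times the best revenue-ordered revenue. 2) We show that this factor is tight for the penalty bound, even when the types differ only in the attractiveness of the no purchase option. 3) For every $\eta>0$, we show that improving on $1+\eta$ over instances with $\mathcal E\le\eta$ is NP-hard, whether the goal is an upper bound or an assortment. 4) For normal utilities with variances at most $\sigma^2$, we obtain the factor $1+\sigma+\sigma^2/2$ and show that no polynomial-time method lowers the exponent two unless P = NP. 5) Measuring dispersion product by product, we extend the guarantee to space constraints and network revenue management, and, with one extra unit in the factor, to mixtures of some other choice models. All of these are worst-case results. They do not account for the much smaller gaps seen on random instances.

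Section 1 discusses earlier work. Section 2 defines the bounds and the statistic. Section 3 proves the guarantee, Section 4 proves its tightness, and Section 5 proves the matching hardness result. Section 6 treats normal utilities, with the longer proof deferred to the appendix. Section 7 gives the extensions and Section 8 concludes.

## 1 Literature Review

With one customer type, a revenue-ordered assortment is optimal (Talluri and van Ryzin 2004). With a mixture, the problem is NP-hard (Bront et al. 2009). Désir et al. (2022) give approximation schemes for a fixed number $m$ of types and show that a factor $m^{1-\epsilon}$ is hard in general. Feldman and Topaloglu (2013) introduce the penalty bound, and Kunnumkal (2015) compares and refines tractable bounds. We compare such bounds with the optimum itself.

The closest results are guarantees for revenue-ordered assortments. Rusmevichientong et al. (2014) give guarantees in terms of the size of the instance, the spread of the revenues and the concentration of the preference weights. Berbeglia and Joret (2020) prove the factor $1+\ln(r_{\max}/r_{\min})$ for all regular choice models, along with a similar factor involving a ratio of sales probabilities. Aouad et al. (2018) show hardness within $\log^{1-\epsilon}(r_{\max}/r_{\min})$ for ranking models. Berbeglia et al. (2021) and El Housni and Topaloglu (2023) study the gain from tailoring, which can grow with the size of the instance. Gallego and Berbeglia (2021) obtain a factor of two against a clairvoyant firm for a single logit model and for certain other models. Our factor depends neither on the size of the instance nor on the magnitudes of the revenues, and our hardness result matches it exactly.

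We borrow several ideas. Geometric revenues with inversely proportional demand appear in the examples of Berbeglia and Joret (2020) and in the independent set reductions of Aouad et al. (2018) and Désir et al. (2022). The covering problem in Section 5 is a gap version of the red-blue set cover problem of Carr et al. (2000). Cumulative residual entropy is due to Rao et al. (2004). The integration in Lemma 1(b) is classical (Hardy and Littlewood 1930, Blackwell and Dubins 1963), and the entropy estimate in Lemma 2 follows Harremoës (2008). In related settings, Elmachtoub et al. (2021) bound the value of personalized pricing through the dispersion of valuations, and Livanos et al. (2024) prove prophet inequalities whose loss is logarithmic in a likelihood ratio bound.

## 2 Problem Formulation and Dispersion of Purchase Odds

Let $N$ be the set of products, where product $j$ has revenue $r_j>0$. A customer has type $g\in G$ with probability $\alpha^g$, and this type has preference weights $v_j^g\ge0$. The no purchase weight is one. For $S\subseteq N$, let

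$$V^g(S)=\sum_{j\in S}v_j^g,\qquad R^g(S)=\frac{\sum_{j\in S}r_jv_j^g}{1+V^g(S)},\qquad \hat Z^g=\max_{S\subseteq N}R^g(S).$$

Here $V^g(S)$ equals the odds that type $g$ makes a purchase from $S$. We drop the superscript to view these quantities as random variables over the type. The set $G$ is finite unless stated otherwise.

For $t\ge0$, let $S_t=\{j:r_j>t\}$. The optimal expected revenue, the best revenue-ordered revenue and the customer type decomposition bound are

$$Z^*=\max_{S}\mathbb E\,R(S),\qquad Z^{\sf RO}=\max_{t\ge0}\mathbb E\,R(S_t),\qquad Z^{\sf CD}=\mathbb E\,\hat Z.$$

Letting $\Lambda=\{\lambda:\sum_g\alpha^g\lambda_j^g=0\ \forall j\in N\}$, the penalty bound is

$$Z^{\sf PM}=\min_{\lambda\in\Lambda}\ \sum_{g\in G}\alpha^g\max_{S\subseteq N}\Big\{R^g(S)-\sum_{j\in S}\lambda_j^g\Big\}.\tag{1}$$

The penalties cancel on any common assortment, and $0\in\Lambda$. Therefore $Z^{\sf RO}\le Z^*\le Z^{\sf PM}\le Z^{\sf CD}$.

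For a random variable $X\ge0$ with finite positive mean, we define its *dispersion* as

$$\mathcal E(X)=\frac1{\mathbb EX}\int_0^\infty \mathbb P(X>x)\,\ln\frac1{\mathbb P(X>x)}\,dx,$$

and we set $\mathcal E(0)=0$. Dispersion does not change under scaling and is zero for constants. The dispersion of an instance is

$$\mathcal E=\max_{t\ge0}\ \mathcal E\big(V(S_t)\big).\tag{2}$$

Computing it requires only sorting the no purchase probabilities of the types under at most $|N|$ assortments. The next lemma gives the properties that we use most.

**Lemma 1** *Let $X,X_1,\dots,X_k$ be nonnegative random variables with finite means.*

*(a) If $a_1,\dots,a_k\ge0$, then $\mathcal E(\sum_ia_iX_i)\le\max_i\mathcal E(X_i)$.*

*(b) Let $q(t)\in[0,1]$ be random variables, nonincreasing in $t$, with $t\,\mathbb E\,q(t)\le\mathbb E[Xq(t)]$ for all $t\ge0$. Then $\int_0^\infty\mathbb E\,q(t)\,dt\le(1+\mathcal E(X))\,\mathbb EX$.*

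*(c) If $\mathbf 1_A\le X\le\mathbf 1_A+\delta$ for an event $A$ of probability $p>0$, then $\mathcal E(X)\le\ln(1/p)+\delta/p$.*

*Proof.* For $u\in(0,1]$, define

$$L_X(u)=\int_0^\infty\min\{u,\mathbb P(X>x)\}\,dx=\min_{c\ge0}\big\{cu+\mathbb E(X-c)^+\big\},$$

where the minimum is attained at $c=\inf\{x\ge0:\mathbb P(X>x)\le u\}$. The first expression shows that $L_X(u)/u$ is nonincreasing in $u$. The second shows that $L_X(u)$ is monotone, positively homogeneous and subadditive in $X$. Since $\int_0^1\min\{u,p\}\,du/u=p+p\ln(1/p)$, we have

$$\Psi(X):=(1+\mathcal E(X))\,\mathbb EX=\int_0^1\frac{L_X(u)}u\,du.$$

Thus $\Psi$ is also monotone, positively homogeneous and subadditive. Part (a) follows at once. Part (c) follows from $\Psi(X)\le p+p\ln(1/p)+\delta$ and $\mathbb EX\ge p$.

For part (b), let $p(t)=\mathbb E\,q(t)$ and suppose that $0<u<p(t)$. We have $Xq(t)\le c\,q(t)+(X-c)^+$ for every $c\ge0$, so $t\,p(t)\le L_X(p(t))$. It follows that $t\le L_X(p(t))/p(t)\le L_X(u)/u$. Hence the region $\{(t,u):t\ge0,\ 0<u<p(t)\}$ has area at most $\Psi(X)$, and this area is $\int_0^\infty p(t)\,dt$. $\square$

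Dispersion is controlled by more familiar statistics. Let $\mathsf{CV}(X)$ be the coefficient of variation. Let $J(X)=\mathbb E[Y\ln Y]$ with $Y=X/\mathbb EX$ be the Theil index, which satisfies $J(X)\le\ln(1+\mathsf{CV}(X)^2)$ by Jensen's inequality.

**Lemma 2** *If $X\ge0$ has finite positive mean, then $\mathcal E(X)\le\mathsf{CV}(X)$ and $\mathcal E(X)\le J(X)+\sqrt{2J(X)}$. Moreover, if $f$ is nondecreasing, $f(0)=0$ and $f(x)/x$ is nonincreasing, then $\mathcal E(f(X))\le\mathcal E(X)$.*

*Proof.* We can assume that $\mathbb EX=1$ and that $X$ is a nondecreasing function of a standard exponential random variable $\xi$. Up to a null set, the event $\{X>x\}$ is then $\{\xi>s\}$ with $e^{-s}=\mathbb P(X>x)$. Since $\mathbb E[\xi\,\mathbf 1(\xi>s)]=(1+s)e^{-s}$, integrating over $x$ gives $1+\mathcal E(X)=\mathbb E[\xi X]$. So $\mathcal E(X)=\mathrm{Cov}(\xi,X)\le\mathsf{CV}(X)$.

For the second bound, we can assume that $0<J<\infty$. Let $s=\sqrt{2J}$ and $\theta=1-e^{-s}$. Jensen's inequality under the measure $X\,d\mathbb P$ gives $\theta\,\mathbb E[\xi X]-J\le\ln\mathbb Ee^{\theta\xi}=s$. Since $e^s\ge1+s+J$, we have $\theta\ge(s+J)/(1+s+J)$. Therefore $\mathbb E[\xi X]\le1+s+J$.

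Finally, if $f(X)$ is not identically zero, then $1+\mathcal E(f(X))$ is the mean of $\xi$ after $X\,d\mathbb P$ is reweighted by $f(X)/X$ and normalized. This weight is nonincreasing in $\xi$, so it cannot raise the mean. $\square$

## 3 Guarantee for the Upper Bounds

In this section, we bound $Z^{\sf CD}$ in terms of $Z^{\sf RO}$, which controls every quantity between them. Define

$$H(t)=\sum_{j\in N}(r_j-t)^+v_j=\int_t^\infty V(S_s)\,ds,\qquad W=\max_{t\ge0}\ \mathbb E\min\{t,H(t)\}.$$

We use two standard facts about a single logit model. First, $R(S)>t$ is equivalent to $\sum_{j\in S}(r_j-t)v_j>t$, and this sum is largest at $S=S_t$. So

$$\hat Z>t\iff H(t)>t.\tag{3}$$

Second, the revenue of $S_t$ is a weighted average of $H(t)$ and $t$:

$$R(S_t)=\frac{H(t)+t\,V(S_t)}{1+V(S_t)}\ge\min\{t,H(t)\}.\tag{4}$$

In particular, $W\le Z^{\sf RO}$.

**Theorem 3** *Consider a finite mixture, or any distribution of types with $\mathbb Ev_j<\infty$ for all $j$. There is a nonnegative linear combination $X$ of the odds $\{V(S_t):t\ge0\}$ such that $\mathbb EX=W$ and*

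$$t\,\mathbb P(\hat Z>t)\le\mathbb E\big[X\,\mathbf 1(\hat Z>t)\big]\qquad\forall\,t\ge0.\tag{5}$$

*Consequently, $Z^{\sf CD}\le(1+\mathcal E)\,W\le(1+\mathcal E)\,Z^{\sf RO}$.*

*Proof.* The function $\mathbb EH(t)$ is continuous, is at least $W$ at $t=0$, and vanishes for large $t$. Choose $t_0$ with $\mathbb EH(t_0)=W$ and let $X=H(t_0)$. By the integral formula for $H$, this is a finite nonnegative combination of the odds.

Suppose that $t>t_0$. On the event $\{\hat Z>t\}$, we have $X\ge H(t)>t$ by (3), which gives (5).

Suppose that $t\le t_0$. Then $H(t)\ge X$, and (3) yields

$$\mathbb EX=W\ge t\,\mathbb P(\hat Z>t)+\mathbb E\big[H(t)\,\mathbf 1(\hat Z\le t)\big]\ge t\,\mathbb P(\hat Z>t)+\mathbb E\big[X\,\mathbf 1(\hat Z\le t)\big].$$

Subtracting the last term gives (5).

Lemma 1(b) with $q(t)=\mathbf 1(\hat Z>t)$ now gives $\mathbb E\hat Z\le(1+\mathcal E(X))\,W$, and Lemma 1(a) gives $\mathcal E(X)\le\mathcal E$. $\square$

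The usual analysis of revenue-ordered assortments keeps only the inequality $t\,\mathbb P(\hat Z>t)\le Z^{\sf RO}$, whose integral grows with the range of the revenues. The proof above also counts the revenue from types for whom the threshold is too high, and this removes the dependence on the range.

As an example, suppose that the purchase odds have a coefficient of variation of at most 0.1 under each revenue-ordered assortment. Then $Z^{\sf RO}$, $Z^*$, $Z^{\sf PM}$ and $Z^{\sf CD}$ are all within a factor 1.1 of each other, however much the types disagree about products with the same revenue.

Feldman and Topaloglu (2013) compute a relaxation of (1) on a geometric grid of no purchase probabilities with ratio $1+\rho$. At $\lambda=0$ and a grid point $p$, their subproblem maximizes $(1+\rho)\,p\sum_jr_jv_j^gx_j$ over $x\in[0,1]^{|N|}$ subject to $p\le1/(1+\sum_jv_j^gx_j)$. A linear fractional function on the cube is maximized at a vertex, so this value is at most $(1+\rho)\hat Z^g$. Thus their grid bound lies between $Z^{\sf PM}$ and $(1+\rho)(1+\mathcal E)Z^{\sf RO}$.

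## 4 Tightness for the Penalty Bound

Theorem 3 makes no use of the penalties, so one might expect optimal penalties to give a better factor. We show that they do not.

This section and the next use the same ladder of revenues. Fix $\eta>0$, a positive integer $K$ and a rational $\gamma>1$ with $K\ln\gamma<\eta$. Products and customers have levels in $\{0,\dots,K\}$. A product of level $\ell$ has revenue $\gamma^\ell$. A customer has level $k$ with probability $\pi_k$, where $\sum_{k\ge\ell}\pi_k=\gamma^{-\ell}$ for each $\ell$. Selling at level $\ell$ to all customers of level at least $\ell$ earns exactly one. Selling to each customer at her own level earns

$$\Theta=\sum_{k=0}^K\pi_k\gamma^k=1+K(1-1/\gamma).\tag{6}$$

By taking $K$ large and $\gamma$ close to $e^{\eta/K}$, we can bring $\Theta$ arbitrarily close to $1+\eta$.

**Theorem 4** *For every $\eta>0$, the supremum of $Z^{\sf PM}/Z^*$ over finite mixtures with $\mathcal E\le\eta$ is $1+\eta$. The supremum is unchanged if we require $v_j^g=\theta^g\kappa_j$, so that the types differ only in the relative weight of the no purchase option.*

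*Proof.* Theorem 3 gives the upper bound. For the lower bound, take $n$ products and one customer type at each level. Type $k$ assigns weight $M^{2(k-\ell)+1}$ to each product of level $\ell$, which has the required form.

The odds of any nonempty assortment are proportional to $M^{2(k-K)}$. Lemma 1(c) with $A=\{k=K\}$ gives $\mathcal E\le K\ln\gamma+\gamma^K/M^2$, which is at most $\eta$ for large $M$.

Consider an assortment whose lowest level is $\ell$, and let $M\to\infty$. With probability tending to one, types $k\ge\ell$ buy at level $\ell$ and types $k<\ell$ buy nothing. There are finitely many assortments, so $Z^*\to1$.

Now give type $k$ the following random assortment. It contains one uniformly chosen product of level $k$. With probability $1/n$, it also contains all products of all other levels. Every product is offered to every type with probability $1/n$, so the expected penalties in (1) cancel for every $\lambda\in\Lambda$. Each maximum in (1) is at least the average over this random assortment. Therefore

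$$Z^{\sf PM}\ge\Big(1-\frac1n\Big)\frac M{1+M}\,\Theta.$$

We let $M\to\infty$, then $n\to\infty$, and then $\Theta\to1+\eta$. $\square$

## 5 Limits of Tractable Upper Bounds

The instances in Section 4 are easy to solve, so a different bound could be accurate on them. In this section, we place a hard covering problem at each level of the ladder to rule out every polynomial-time improvement.

We use the hardness of label cover (Arora et al. 1998, Raz 1998). An instance is a bipartite multigraph, regular on each side, with an alphabet $\Gamma$ and a map $f_e:\Gamma\to\Gamma$ for each edge. A labeling of the vertices satisfies $e=(a,b)$ if $f_e$ sends the label of the left vertex $a$ to the label of the right vertex $b$. For every $\delta>0$, there is a fixed $\Gamma$ for which it is NP-hard to distinguish instances where all edges can be satisfied from instances where no labeling satisfies more than a fraction $\delta$.

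**Lemma 5** *Fix $\epsilon\in(0,1/2)$. Given a finite set $\Omega$ and two nonempty lists $\mathcal A,\mathcal B$ of its subsets, it is NP-hard to distinguish the following cases.*

*(Yes) Some $C\subseteq\Omega$ meets every member of $\mathcal A$ and at most a fraction $\epsilon$ of $\mathcal B$.*

*(No) Every $C\subseteq\Omega$ that meets at least a fraction $\epsilon$ of $\mathcal A$ meets at least a fraction $1-\epsilon$ of $\mathcal B$.*

*Proof.* Choose integers $s$ and $m$ with $(1-\epsilon/4)^s\le\epsilon$ and $m\ge s/\epsilon$. Take a label cover instance with $\delta=\epsilon/(2m)$. Let $\Omega$ consist of the pairs $(a,x)$ of a left vertex and a label, and let $\mathcal A$ list the sets $\{a\}\times\Gamma$.

To draw a *basic set*, pick a uniform right vertex $b$ and a set $D\subseteq\Gamma$ that contains each label independently with probability $1/m$. The basic set consists of the pairs $(a,x)$ such that $f_e(x)\in D$ for some edge $e=(a,b)$. A member of $\mathcal B$ is a union of $s$ independent basic sets. We list all equally likely outcomes, drawing $D$ through a uniform map from $\Gamma$ to $\{1,\dots,m\}$. This list has polynomial length because $s$, $m$ and $\Gamma$ are fixed.

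For $C\subseteq\Omega$, let $F_C(b)=\{f_e(x):e=(a,b),\ (a,x)\in C\}$. Then $C$ meets the basic set exactly when $D$ meets $F_C(b)$.

If a labeling satisfies all edges, let $C$ consist of the left vertices paired with their labels. It meets every member of $\mathcal A$. Each $F_C(b)$ is a singleton, so $C$ meets at most a fraction $s/m\le\epsilon$ of $\mathcal B$.

Now suppose that no labeling satisfies more than a fraction $\delta$, and let $C$ meet at least a fraction $\epsilon$ of $\mathcal A$. Give each left vertex that appears in $C$ one of its labels from $C$. By regularity, these vertices carry at least a fraction $\epsilon$ of the edges. Call $b$ *rich* if $|F_C(b)|\ge m$.

Label every other right vertex uniformly from $F_C(b)$ whenever this set is nonempty. Each edge from a labeled left vertex to such a vertex is satisfied with probability at least $1/m$, so these edges form a fraction of at most $m\delta=\epsilon/2$. By regularity, at least a fraction $\epsilon/2$ of the right vertices are rich. Thus $C$ meets a basic set with probability at least $(\epsilon/2)(1-1/e)\ge\epsilon/4$. It misses at most a fraction $(1-\epsilon/4)^s\le\epsilon$ of $\mathcal B$. $\square$

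In the next proof, a member of $\mathcal A$ gives the products that a customer accepts at her own level. A member of $\mathcal B$ gives the cheaper products that she prefers to them. Filler products make her purchase odds under revenue-ordered assortments depend only on her level.

**Theorem 6** *Fix $\eta>0$ and $1\le c<1+\eta$. Unless P = NP, no polynomial-time algorithm does either of the following on all finite mixtures with $\mathcal E\le\eta$: (i) return a number in $[Z^*,cZ^*]$, or (ii) return an assortment with expected revenue at least $Z^*/c$.*

*Proof.* Fix a ladder with $\Theta>c$, and then a rational $\epsilon\in(0,1/2)$ such that

$$(1-\epsilon)^2\,\Theta>c\,(1+\epsilon+2\epsilon\Theta).\tag{7}$$

Take $(\Omega,\mathcal A,\mathcal B)$ from Lemma 5 and let $n=|\Omega|+1$. Let $M$ be the smallest integer with $M\ge2n\gamma^K/\epsilon$ and $K\ln\gamma+\gamma^K/M\le\eta$.

*Construction.* Each level has one product for each element of $\Omega$ and one filler product. For each level $k$, each $A\in\mathcal A$ and each $B\in\mathcal B$, there is a type $(k,A,B)$ with probability $\pi_k/(|\mathcal A||\mathcal B|)$. This type assigns

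- weight $M$ to the products of $A$ at level $k$;
- weight $M^{k-\ell+1}$ to the products of $B$ at each level $\ell<k$;
- to the filler of each level $\ell\le k$, the weight that brings the total of that level to $nM^{k-\ell+1}$.

All other weights are zero. The filler of level $\ell\le k$ has weight at least $M^{k-\ell+1}$, and a customer of level $k$ never pays more than $\gamma^k$. The instance has polynomial size.

*Dispersion.* A nonempty revenue-ordered assortment consists of all levels from some $\ell$ upward. For a customer of level $k$, its odds are $n(M+\dots+M^{k-\ell+1})$ if $k\ge\ell$ and zero otherwise. For $k<K$, this is at most $1/M$ times the value at $k=K$. Lemma 1(c) gives $\mathcal E\le K\ln\gamma+\gamma^K/M\le\eta$.

*Yes case.* Offer the products of $C$ at every level and no fillers. If $C$ misses $B$, then type $(k,A,B)$ buys at level $k$ with probability at least $M/(1+M)\ge1-\epsilon$. Hence $Z^*\ge(1-\epsilon)^2\Theta$.

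*No case.* Fix an assortment and let $C_\ell\subseteq\Omega$ be its nonfiller products at level $\ell$. For each $B$, let $i=i(B)$ be the lowest level $\ell$ at which the filler is offered or $C_\ell$ meets $B$. Set $i=K+1$ if there is no such level. We condition on $B$, which is independent of $(k,A)$.

A customer of level $i$ pays at most $\gamma^i$. A customer of level $k>i$ sees a product of level $i$ with weight at least $M^{k-i+1}$, while all higher levels have total weight at most $2nM^{k-i}$. Her expected payment is at most $\gamma^i+2n\gamma^K/M\le\gamma^i+\epsilon$. The levels $k\ge i$ have probability at most $\gamma^{-i}$, so together they contribute at most $1+\epsilon$.

A customer of level $k<i$ can buy only if $C_k$ meets $A$. Call level $\ell$ *active* if $C_\ell$ meets at least a fraction $\epsilon$ of $\mathcal A$. If there is an active level, we apply the No condition to the lowest one. It shows that, for all but a fraction $\epsilon$ of the sets $B$, no level below $i(B)$ is active. The same conclusion is trivial if no level is active. For these sets $B$, the levels $k<i$ contribute at most $\epsilon\Theta$. For the remaining sets, they contribute at most $\Theta$. Hence $Z^*\le1+\epsilon+2\epsilon\Theta$.

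By (7), a number as in (i) distinguishes the two cases. So does the expected revenue of an assortment as in (ii). $\square$

Theorems 3 and 6 identify $1+\eta$ as the exact threshold over instances with $\mathcal E\le\eta$. The decomposition bound attains it among upper bounds, and revenue-ordered assortments attain it among algorithms. The revenues in the proof have ratio $\gamma^K<e^\eta$. So the proof also shows that, for any fixed bound on $r_{\max}/r_{\min}$ exceeding one, it is NP-hard to improve the factor $1+\ln(r_{\max}/r_{\min})$ of Berbeglia and Joret (2020).

## 6 Normally Distributed Utilities

Empirical work often replaces the finite list of types with normal random coefficients. In a *normal instance*, we have $v_j=e^{U_j}$, where $U$ is a normal vector with mean $\mu$ and covariance matrix $\Sigma$. The input consists of the rational data $(r,\mu,\Sigma)$ in binary. We let $\sigma^2=\max_j\Sigma_{jj}$. The weights and their ratios can be unbounded, but the dispersion is bounded in terms of $\sigma$ alone.

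**Theorem 7** *(a) Every normal instance satisfies $Z^{\sf CD}\le(1+\sigma+\sigma^2/2)\,Z^{\sf RO}$.*

*(b) Fix $\epsilon\in(0,1)$ and $\sigma_0\ge1$. Unless P = NP, no polynomial-time algorithm returns, on all normal instances with $\sigma\ge\sigma_0$, a number in $[Z^*,\sigma^{2-\epsilon}Z^*]$. The same holds for returning an assortment with expected revenue at least $Z^*/\sigma^{2-\epsilon}$.*

*Proof.* The Theil index of $e^{U_j}$ is $\Sigma_{jj}/2$, so Lemma 2 gives $\mathcal E(v_j)\le\sigma+\sigma^2/2$. Part (a) follows from Lemma 1(a) and Theorem 3. We prove part (b) in the appendix. $\square$

Part (a) places no restriction on the means, the correlations, the revenues or the number of random coefficients. It also holds in expectation for a finite mixture of independently sampled types, because sampling preserves the mean of $Z^{\sf CD}$ and can only raise the mean of $Z^{\sf RO}$. Part (b) uses instances in which $\sigma$ grows with the number of products, and it makes no claim about a fixed $\sigma$.

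## 7 Constraints, Networks and Other Choice Models

In this section, the relevant assortments need not be revenue-ordered, so we measure dispersion product by product. Let $\bar{\mathcal E}=\max_j\mathcal E(v_j)$. By Lemma 1(a), we have $\mathcal E\le\bar{\mathcal E}$ for every subset of products and every revenue vector.

### 7.1 Space Constraints

**Proposition 8** *Consider a finite mixture with one knapsack constraint on the assortment. For every fixed $\epsilon>0$, we can find in polynomial time a feasible assortment that earns at least $(1-1/e-\epsilon)/(1+\bar{\mathcal E})$ times the constrained optimum.*

*Proof.* Let $\Phi_t(S)=\mathbb E\min\{t,\sum_{j\in S}(r_j-t)^+v_j\}$. Applying Theorem 3 to the products in a constrained optimum $S^*$ gives a threshold $t^*$ with $\mathbb ER(S^*)\le(1+\bar{\mathcal E})\,\Phi_{t^*}(S^*)$.

We can assume that the best feasible singleton has revenue $Z_0>0$. Then $t^*$ lies between $Z_0/(1+\bar{\mathcal E})$ and $\max_jr_j$. A geometric grid of polynomial size contains some $t\in[t^*/(1+\epsilon),t^*]$, and this point satisfies $\Phi_t(S^*)\ge\Phi_{t^*}(S^*)/(1+\epsilon)$.

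Each $\Phi_t$ is nonnegative, monotone and submodular. Sviridenko (2004) maximizes such a function under a knapsack constraint within a factor $1-1/e$. If $S$ is the resulting set, then $S\cap S_t$ is feasible and earns at least $\Phi_t(S)$ by (4). We return the best of these assortments over the grid. $\square$

### 7.2 Network Revenue Management

Suppose that a sale of product $j$ uses $a_{ij}\ge0$ units of resource $i$, and that $c_i\ge0$ units are available per customer. The choice-based linear program picks a distribution over assortments to maximize expected revenue, subject to these limits on expected consumption. Let $Z^{\sf LP}$ be its value. Let $Z^{\sf SEG}$ be the value when each type may have its own distribution, as in the segment-based bound of Talluri (2011).

**Proposition 9** *For every finite mixture, $Z^{\sf LP}\le Z^{\sf SEG}\le(1+\bar{\mathcal E})\,Z^{\sf LP}$.*

*Proof.* The first inequality is immediate. Let $Z^*(y)$ and $Z^{\sf CD}(y)$ refer to the adjusted revenues $r_j-\sum_ia_{ij}y_i$. Linear programming duality gives

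$$Z^{\sf LP}=\min_{y\ge0}\{c^\top y+Z^*(y)\},\qquad Z^{\sf SEG}=\min_{y\ge0}\{c^\top y+Z^{\sf CD}(y)\}.$$

Deleting the products with nonpositive adjusted revenue leaves $Z^{\sf CD}(y)$ unchanged and does not raise $Z^*(y)$. Theorem 3 then gives $Z^{\sf CD}(y)\le(1+\bar{\mathcal E})Z^*(y)$. The result follows because $c^\top y\ge0$. $\square$

### 7.3 Other Choice Models

Now let each type have its own choice probabilities $P_j(S)$, and let the distribution of types be arbitrary. We assume regularity: for $j\in S\cup\{0\}$, the probability $P_j(S)$ does not increase when $S$ grows. Following Gallego and Berbeglia (2021), we work with the probabilities $\omega_j=P_j(\{j\})$.

**Proposition 10** *Suppose that every type is regular and satisfies $P_j(S)\ge\omega_jP_0(S)$ for all $S$ and $j\in S$. Then*

$$Z^{\sf CD}\le\int_0^\infty\mathbb E\big[1-P_0(S_t)\big]\,dt\le\Big(2+\max_j\mathcal E(\omega_j)\Big)Z^{\sf RO}.$$

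*Proof.* Let $q(t)=1-P_0(S_t)$ and $H(t)=\sum_j(r_j-t)^+\omega_j$. By regularity, under any assortment a customer pays more than $t$ with probability at most $q(t)$. This gives the first inequality.

Regularity also gives $q(t)\le\sum_{j\in S_t}\omega_j$ and $Z^{\sf RO}\le\mathbb EH(0)$. Choose $t_0$ with $\mathbb EH(t_0)=Z^{\sf RO}$ and let $X=H(t_0)$. Then $\int_{t_0}^\infty\mathbb Eq(t)\,dt\le Z^{\sf RO}$.

For $t\le t_0$, the hypothesis yields

$$R(S_t)=t\,q(t)+\sum_{j\in S_t}(r_j-t)P_j(S_t)\ge t\,q(t)+(1-q(t))\,X.$$

Since $\mathbb ER(S_t)\le\mathbb EX$, we obtain $t\,\mathbb Eq(t)\le\mathbb E[Xq(t)]$. Applying Lemma 1(b) to $q(t)\mathbf 1(t\le t_0)$, and then Lemma 1(a), bounds $\int_0^{t_0}\mathbb Eq(t)\,dt$ by $(1+\max_j\mathcal E(\omega_j))Z^{\sf RO}$. $\square$

The hypothesis holds when each type has independent product utilities and a fixed no purchase utility. With a single such type, we recover the factor of two in Gallego and Berbeglia (2021).

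It also covers logit weights $v_j=\theta_jY_j$, where the nonnegative taste shocks $Y_j$ are independent of each other and of the vector $\theta$, whose entries have finite means. We take $\theta$ as the type and use $1+V(S)\le(1+v_j)(1+V(S\setminus\{j\}))$ to verify the hypothesis. Lemma 2 gives $\mathcal E(\omega_j)\le\mathcal E(\theta_j)$. The integral in Proposition 10 also bounds the revenue of a firm that observes all of $v$. Thus independent taste shocks, however variable, raise the guarantee only from $1+\max_j\mathcal E(\theta_j)$ to $2+\max_j\mathcal E(\theta_j)$.

## 8 Conclusions

Over finite mixtures whose purchase odds have dispersion at most $\eta$, the penalty bound has worst-case ratio exactly $1+\eta$. Differences in the no purchase option alone produce this ratio, and no polynomial-time method improves it unless P = NP. For normal utilities, the guarantee is quadratic in $\sigma$, and the exponent cannot be lowered under the same assumption. We have not determined the best constant for normal utilities, and we do not know whether the factors in Section 7 can be improved.

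## A Appendix: Hardness under Normally Distributed Utilities

We prove Theorem 7(b). Zuckerman (2007) shows that, for every $\delta>0$, it is NP-hard to approximate the independence number of a graph on $b$ vertices within a factor $b^{1-\delta}$. We encode a lexicographic power of the graph as a small perturbation of the covariance of Brownian motion. Taking a power allows the variance to be only slightly superlinear in the number of products.

**Construction.** Fix an integer $k>16/\epsilon$. Take a graph on $\{0,\dots,b-1\}$ with independence number $\iota$. We can assume that $b$ exceeds any given constant.

The products are the $n=b^k$ words of length $k$ over the vertices, in lexicographic order. For distinct words $i$ and $j$, let $s(i,j)$ be the first position at which they differ. We call them *adjacent* if their letters at this position are adjacent in the graph. A set of words is independent exactly when the letters that follow each prefix form an independent set. Hence the largest independent set of words has size $\iota^k$.

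For $s=1,\dots,k$, define

$$\ell_s=b^4(2b)^{k-s},\qquad \delta_s=\frac{\ell_s}{8bk},\qquad T=b\,\ell_1,\qquad \tau_j=T+\sum_{s=1}^kj_s\,\ell_s.$$

Since $\sum_{s'>s}(b-1)\ell_{s'}\le\ell_s/2$, we have $T\le\tau_j\le2T$ and

$$\ell_s/2\le\tau_j-\tau_i\le b\,\ell_s\qquad\text{whenever } i<j\text{ and }s=s(i,j).\tag{8}$$

Set $\mu_j=-\tau_j/2$ and $\Sigma_{jj}=\tau_j$. For $i\ne j$, set

$$\Sigma_{ij}=\min\{\tau_i,\tau_j\}\pm\delta_{s(i,j)},$$

with the plus sign exactly when $i$ and $j$ are adjacent. Let $r_j$ be a power of two between $\sqrt T\,e^{\tau_j/8}$ and $4\sqrt T\,e^{\tau_j/8}$. It has $O(T)$ bits, so the construction takes polynomial time. Also,

$$T\le\sigma^2\le2T=2^kb^{k+4}.\tag{9}$$

**Lemma 11** *The matrix $\Sigma$ is positive semidefinite.*

*Proof.* Fix $x\in\mathbb R^n$ and let $y(t)=\sum_{j:\tau_j>t}x_j$. Then

$$I:=\sum_{i,j}x_ix_j\min\{\tau_i,\tau_j\}=\int_0^\infty y(t)^2\,dt.$$

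Fix $s$ and group the words into blocks with a common prefix of length $s$. By (8), each block is preceded on the $\tau$ axis by an open interval of length at least $\ell_s/2$ that contains no $\tau_j$. For the first block, this interval is $(0,T)$. Let $y_1,\dots,y_m$ be the constant values of $y$ on these intervals, and let $y_{m+1}=0$. The sum of $x$ over block $a$ is $z_a=y_a-y_{a+1}$. Therefore

$$\sum_az_a^2\le4\sum_ay_a^2\le\frac{8I}{\ell_s}.$$

The perturbations with $s(i,j)=s$ contribute terms $\pm\delta_sz_az_{a'}$ to $x^\top\Sigma x$, where $(a,a')$ ranges over ordered pairs of distinct blocks sharing a prefix of length $s-1$. Each such prefix has $b$ blocks. So the total contribution is at most $\delta_s\,b\sum_az_a^2\le I/k$ in absolute value. Adding over $s$ gives $x^\top\Sigma x\ge0$. $\square$

For an assortment $S$, let $S^\circ$ consist of the members of $S$ that have no earlier adjacent word in $S$. This set is independent, and it is nonempty whenever $S$ is.

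**Lemma 12** *For large $b$, every assortment satisfies $\mathbb ER(S)\le9|S^\circ|$, and every independent assortment satisfies $\mathbb ER(S)\ge|S|/25$.*

*Proof.* We have $\mathbb Ee^{U_j/2}=e^{-\tau_j/8}$. Let $\mathbb P_j$ be the probability measure with density $e^{U_j/2+\tau_j/8}$. By the choice of $r_j$, the expected revenue from product $j\in S$ lies between $Q_j$ and $4Q_j$, where

$$Q_j=\sqrt T\ \mathbb E_j\Big[\frac{\sqrt{v_j}}{1+V(S)}\Big].$$

Under $\mathbb P_j$, the vector $U$ is normal with covariance $\Sigma$, and $U_i$ has mean $(\Sigma_{ij}-\tau_i)/2$. In particular, $U_j$ has mean zero.

For $i\ne j$ and $s=s(i,j)$, consider $U_i-U_j$. Its mean is $\delta_s/2$ if $i<j$ and the words are adjacent. Its mean is at most $-\delta_s/2$ if they are not adjacent. Its variance is at most $|\tau_i-\tau_j|+2\delta_s\le2b\ell_s$. So it deviates from its mean by more than $\delta_s/4$ in a given direction with probability at most

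$$\exp\Big(-\frac{\delta_s^2}{64\,b\,\ell_s}\Big)\le\exp\Big(-\frac b{4096\,k^2}\Big)=:\zeta.$$

We also have $e^{-\delta_s/8}\le\zeta$. Since $n$ and $T$ are polynomial in $b$, we can assume that $n\sqrt T\,\zeta\le1/20$. We now make three estimates.

First, the density of $U_j$ under $\mathbb P_j$ is at most $1/\sqrt{2\pi T}$. Thus, for every $j\in S$,

$$Q_j\le\frac1{\sqrt{2\pi}}\int_{-\infty}^\infty\frac{e^{u/2}}{1+e^u}\,du=\sqrt{\pi/2}<2.$$

Second, suppose that $S$ contains an earlier word $i$ adjacent to $j$. With $\mathbb P_j$-probability at least $1-\zeta$, we have $\sqrt{v_j}\le\zeta\sqrt{v_i}$, in which case $\sqrt{v_j}/(1+V(S))\le\zeta/2$. This ratio never exceeds $1/2$. Hence $Q_j\le\sqrt T\,\zeta$. For nonempty $S$, the first two estimates give

$$\mathbb ER(S)\le8|S^\circ|+4n\sqrt T\,\zeta\le9|S^\circ|.$$

Third, suppose that $S$ is independent. With $\mathbb P_j$-probability at least $1-n\zeta$, every other $i\in S$ has $v_i\le\zeta v_j$, so that $V(S)\le2v_j$. Moreover,

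$$\mathbb P_j(0\le U_j\le1)\ge\frac{e^{-1/(2T)}}{\sqrt{4\pi T}}\ge\frac1{4\sqrt T}.$$

When both events occur, $\sqrt{v_j}/(1+V(S))\ge1/(3\sqrt e)\ge1/5$. Therefore $Q_j\ge(1/4-n\sqrt T\,\zeta)/5\ge1/25$. $\square$

*Proof of Theorem 7(b).* By (9), we have $\sigma\ge\sigma_0$ for large $b$. Lemma 12 gives $\iota^k/25\le Z^*\le9\,\iota^k$. So a number in $[Z^*,\sigma^{2-\epsilon}Z^*]$ determines $\iota^k$ within a factor $225\,\sigma^{2-\epsilon}$. An assortment $S$ with expected revenue at least $Z^*/\sigma^{2-\epsilon}$ does the same, because

$$\frac{\iota^k}{225\,\sigma^{2-\epsilon}}\le|S^\circ|\le\iota^k.$$

Taking $k$th roots and using (9), we approximate $\iota$ within a factor $O\big(b^{(1+4/k)(1-\epsilon/2)}\big)$. Since $k>16/\epsilon$, this factor is less than $b^{1-\epsilon/4}$ for large $b$. By Zuckerman (2007), it follows that P = NP. $\square$
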